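# Second-order accuracy of randomization-based analysis of variance with sufficiently many treatments

Claude

*Autonomous unpublished manuscript*

## Summary

We study the accuracy of the usual reference distributions in a completely randomized experiment with $N$ units and a fixed number $J$ of treatments, each receiving at least a fixed fraction of the units. For $J\ge6$, the distribution of the $F$ statistic under Fisher's null hypothesis is within $C\kappa/N$ of $F_{J-1,N-J}$ in Kolmogorov distance, for every nonconstant set of outcomes with kurtosis $\kappa$. No smoothness condition is needed, so binary, count and rounded outcomes are covered. Balanced experiments with binary outcomes show that the rate is optimal and that the bound fails for every $J\le5$. For $J\ge16$, with bounded eighth moments and variances bounded away from zero, we obtain an error of order $1/N$ for the studentized statistic $X^2$ under Neyman's null hypothesis, whatever the treatment effect heterogeneity. Under these conditions the Fisher randomization test using $X^2$ has type I error at most $\alpha+C/N$.

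*Some key words:* Fisher randomization test; Lattice outcome; Neyman's null hypothesis; One-way layout; Rate of convergence.

## 1. Introduction

Fisher (1935) defended normal-theory tests on the ground that they approximate the tests generated by physical randomization. For the one-way layout, Welch (1937) and Pitman (1938) supported this view by comparing moments, and Silvey (1954) gave a limit theorem. Zhang et al. (2026) give a recent geometric account. Ding & Dasgupta (2018) showed that the $F$ statistic can be misleading under Neyman's (1923) null hypothesis of equal average outcomes. They proposed a randomization test based on a studentized statistic $X^2$, which is exact under Fisher's null hypothesis and asymptotically valid under Neyman's. Wu & Ding (2021) and Cohen & Fogarty (2022) extended this asymptotic guarantee, and Sudijono et al. (2026) obtained finite-sample guarantees for two treatments with binary outcomes. We ask how large the errors in the limit theorems for $F$ and $X^2$ are.

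Two kinds of answer are available. Berry–Esseen theorems for permutation statistics give errors of order $N^{-1/2}$ (Bolthausen & Götze, 1993; Shi & Ding, 2022). Edgeworth expansions give order $N^{-1}$ under Fisher's null hypothesis, but require the outcomes to stay away from a lattice (Robinson, 1980). In a finite population this is a condition on the recorded numbers, and it excludes binary and count data.

For sums of independent and identically distributed vectors, it is known that quadratic forms suppress lattice effects. Following Esseen (1945), the rate $N^{-1}$ was proved in dimension at least nine by Bentkus & Götze (1997) and at least five by Götze & Zaitsev (2014). These theorems do not apply to a randomized experiment, whose summands are neither independent nor identically distributed. Moreover, $X^2$ is not a quadratic form, because estimating the variances adds a cubic term of order $N^{-1/2}$. The results known to us for such perturbed quadratic statistics either impose Cramér's condition (Chandra & Ghosh, 1979) or lose a power of $N$ (Ulyanov & Zubov, 2009).

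We prove that randomization alone gives the rate $N^{-1}$ for $F$ when $J\ge6$, and that six is the smallest possible number. Under moment conditions, we prove the same rate for $X^2$ under Neyman's null hypothesis when $J\ge16$. The proofs use the symmetrization method of Götze (1979) and follow Götze & Zaitsev (2014) in applying a lattice averaging inequality of Götze and Margulis. The additional work lies in finding independent signs within the randomization and in controlling the cubic term uniformly over finite populations. All proofs are in the Supplementary Material.

## 2. Completely randomized experiments and two null hypotheses

Unit $i$ has fixed potential outcomes $Y_i(1),\ldots,Y_i(J)$. Write $\bar Y_\cdot(j)$ and $S^2_\cdot(j)$ for the finite population mean and variance under treatment $j$, the latter with divisor $N-1$. Write $\rho_{jk}$ for the correlation between the potential outcomes under $j$ and $k$. The assignment $(W_1,\ldots,W_N)$ is uniform over all vectors that give treatment $j$ to $N_j\ge2$ units, and $Y_i^{\rm obs}=Y_i(W_i)$. Put $p_j=N_j/N$. The hypotheses are
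$$H_0(\text{Fisher}):\ Y_i(1)=\cdots=Y_i(J)\ \text{ for all } i,\qquad H_0(\text{Neyman}):\ \bar Y_\cdot(1)=\cdots=\bar Y_\cdot(J).$$

Let $\bar Y^{\rm obs}_\cdot(j)$ and $s^2_{\rm obs}(j)$ be the sample mean and variance in group $j$, and let $\bar Y^{\rm obs}_\cdot$ and $s^2_{\rm obs}$ be those of the pooled sample. Define
$$H=\frac{\sum_jN_j\{\bar Y^{\rm obs}_\cdot(j)-\bar Y^{\rm obs}_\cdot\}^2}{s^2_{\rm obs}},\qquad F=\frac{H/(J-1)}{(N-1-H)/(N-J)},\qquad X^2=\min_\mu\sum_j\frac{N_j\{\bar Y^{\rm obs}_\cdot(j)-\mu\}^2}{s^2_{\rm obs}(j)}.$$
Here $F$ is the usual variance ratio. A statistic with a vanishing denominator is set to $+\infty$. The randomization $p$-value of a statistic is the probability that a fresh assignment, with the observed outcomes held fixed, gives a value at least as large as the observed one.

Throughout, $K$ is a fixed constant, and $C$ denotes constants that depend only on $J$ and $K$.

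**Condition 1.** For all $j$, $p_j\ge1/K$.

## 3. Accuracy of the F approximation under the sharp null hypothesis

Under $H_0(\text{Fisher})$ the observed outcomes are fixed. Assume that they are not all equal, and define
$$\kappa=\frac{N\sum_i(Y_i^{\rm obs}-\bar Y^{\rm obs}_\cdot)^4}{\{\sum_i(Y_i^{\rm obs}-\bar Y^{\rm obs}_\cdot)^2\}^2},\qquad \delta_N=\sup_x\big|{\rm pr}(F\le x)-{\rm pr}(F_{J-1,N-J}\le x)\big|.$$

**Theorem 1.** *Assume $H_0(\text{Fisher})$, Condition 1 and $J\ge6$. For every nonconstant set of outcomes,*
$$\delta_N\le\frac{C\kappa}{N},\qquad \sup_x\big|{\rm pr}(H\le x)-{\rm pr}(\chi^2_{J-1}\le x)\big|\le\frac{C\kappa}{N}.$$

Both the rate and the number of treatments are best possible.

**Theorem 2.** *Assume $H_0(\text{Fisher})$, a balanced design and nonconstant binary outcomes.*

*(i) For every $J\ge2$, $\delta_N\ge\kappa/(24N)$.*

*(ii) Let $2\le J\le5$, let $N$ run through the multiples of $2J$, and let half of the outcomes equal one, so that $\kappa=1$. Then $\limsup_N N\delta_N=\infty$.*

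*Remark 1.* Both lower bounds come from atoms of the randomization distribution. They therefore apply to every continuous reference distribution, including those obtained by matching moments.

A randomization $p$-value is computed as if $H_0(\text{Fisher})$ held. Theorem 1 thus has a consequence that involves no hypothesis about the potential outcomes.

**Corollary 1.** *Under Condition 1 with $J\ge6$, the normal-theory and randomization $p$-values of $F$ differ by at most $C\kappa/N$ for every nonconstant data set.*

It also bounds the effect of nonnormality in a super population. For related work on the regression $F$ test, see Xia et al. (2026).

**Corollary 2.** *Assume Condition 1 and $J\ge6$. If the $N$ outcomes are independent draws from one distribution with finite kurtosis $\kappa_0$, then the unconditional distribution of $F$ is within $C\kappa_0/N$ of $F_{J-1,N-J}$ in Kolmogorov distance.*

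*Remark 2.* For untied ranks, $H$ is the Kruskal–Wallis statistic and $\kappa<9/5$. For binary outcomes, $NH/(N-1)$ is Pearson's statistic for a $2\times J$ table with fixed margins. Under the conditions of Theorem 1, their $\chi^2$ approximations have errors $O(1/N)$ and $O(1/M)$ respectively, where $M$ is the total count of the rarer outcome.

## 4. Accuracy of the studentized statistic under Neyman's null hypothesis

**Condition 2.** For all $j$, $S^2_\cdot(j)\ge1/K$ and $N^{-1}\sum_i\{Y_i(j)-\bar Y_\cdot(j)\}^8\le K$.

Let $\Omega$ be the matrix with entries $1(j=k)-(p_jp_k)^{1/2}\rho_{jk}$. Let $\lambda_1,\ldots,\lambda_{J-1}$ be the eigenvalues of its compression to the hyperplane orthogonal to $\{p_j^{1/2}/S_\cdot(j)\}_{j=1}^J$. Put $Z=\sum_j\lambda_jZ_j^2$, with independent standard normal $Z_j$. This is the first-order approximation to $X^2$ found by Ding & Dasgupta (2018). The matrix $I-\Omega$ is positive semidefinite with trace one, so
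$$0\le\lambda_j\le1,\qquad\sum_j(1-\lambda_j)\le1.\tag{1}$$
Thus $Z$ is stochastically no larger than $\chi^2_{J-1}$, and the two agree under $H_0(\text{Fisher})$.

**Theorem 3.** *Assume $H_0(\text{Neyman})$, Conditions 1 and 2, and $J\ge16$. Then*
$$\sup_x\big|{\rm pr}(X^2\le x)-{\rm pr}(Z\le x)\big|\le C/N.$$

*Remark 3.* The theorem places no restriction on the correlations between potential outcomes. It allows $\lambda_j=0$, and it allows the sample variances to be functions of the sample means, as they are for binary outcomes.

**Corollary 3.** *Under the conditions of Theorem 3, let $p_R$ be the randomization $p$-value of $X^2$, and let $p_\chi$ be its $p$-value from $\chi^2_{J-1}$. Then $|p_R-p_\chi|\le C/N$ with probability at least $1-C/N$. For every $\alpha\in(0,1)$,*
$${\rm pr}(p_R\le\alpha)\le\alpha+C/N,\qquad{\rm pr}(p_\chi\le\alpha)\le\alpha+C/N.$$

## 5. Discussion

With binary outcomes and a balanced design, the distribution function of $F$ is a weighted count of lattice points in a ball of dimension $J-1$. In dimension at most four, some spheres carry unboundedly many times their average share of points, and this produces Theorem 2(ii). Theorem 1 shows that from dimension five onwards no choice of outcomes, and no allocation satisfying Condition 1, can cause an error of larger order than $\kappa/N$.

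We do not claim that sixteen is the smallest number of treatments for Theorem 3. The proof uses seven treatments for the quadratic part of $X^2$, five for the cubic part, and four to handle the estimated common mean. Whether six suffice remains open. Our constants are not explicit and depend on $J$, so the results do not give a numerical guarantee for a particular small experiment.

# Supplementary Material

Section S1 gives four lemmas, §S2 proves the results for $F$, and §S3 proves those for $X^2$.

## S1. Lemmas

Positive constants $c$ and $C$ may change from line to line. We write $a\lesssim b$ for $|a|\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Put $d=J-1$. A matrix is *well conditioned* if it and its inverse have norm $\lesssim1$. A smooth function is *tame* if each derivative is bounded by a polynomial that depends only on its order, $J$ and $K$. We use three elementary devices.

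*Smoothing.* Suppose two distributions have characteristic functions $\phi$ and $\phi_0$, and the second has density $\lesssim1$. By Esseen's inequality, their Kolmogorov distance is
$$\lesssim\frac1T+\int_0^T|\phi(t)-\phi_0(t)|\,\frac{dt}{t}\qquad(T>0).\tag{S1}$$

*Switching.* Fix at most $N/(4K)$ disjoint pairs of units, and label each pair with two treatments. A pair is *active* if its units receive those two treatments in either order. If the assignment is revealed pair by pair, each pair is active with conditional probability at least $c$. Exchanging treatments within a pair preserves the design. Hence, given the assignment up to such exchanges, the orientations of the active pairs are independent fair signs.

*Tilting.* Independent signs $\epsilon_e$ are *nearly fair* if $|E\epsilon_e|\le1-c$ and $\sum_e(E\epsilon_e)^2\lesssim1$. Let $y=\sum_e\epsilon_eu_e$ have fixed dimension, with $\sum_e|u_e|^2\lesssim1$. Weighting a nearly fair law by $\prod_k\cosh y_k$ gives a finite positive combination of nearly fair laws, with total mass $\lesssim1$. Indeed, each factor $\exp(\pm y_1\pm y_2\pm\cdots)$ preserves independence, changes the log odds of $\epsilon_e$ by $O(|u_e|)$, and has expectation at most $\exp\{C\sum_e(|u_e|^2+|u_e||E\epsilon_e|)\}$.

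Complex vectors are written $\zeta=\xi+{\rm i}\eta$, and dot products are bilinear.

**Lemma S1.** *Let $a_i(j)$ be vectors of fixed dimension with*
$$\sum_ia_i(j)=0,\qquad\sum_{i,j}|a_i(j)|^2\lesssim1,\qquad\sum_{i,j}|a_i(j)|^4\lesssim L,$$
*where $1/N\le L\le c$. Let $S=\sum_ia_i(W_i)$ have covariance $\Sigma$, and put $\mathcal E(\xi)=\exp(-c\,\xi\cdot\Sigma\xi+CL|\xi|^4)$. There is an odd polynomial $P$ of degree at most three, with coefficients $O(L^{1/2})$, such that for $|\xi|\le cL^{-1/2}$ and $\eta$ in any fixed ball,*
$$Ee^{{\rm i}\zeta\cdot S}\lesssim\mathcal E(\xi),\qquad Ee^{{\rm i}\zeta\cdot S}-e^{-\zeta\cdot\Sigma\zeta/2}\{1+P(\zeta)\}\lesssim L(1+|\xi|)^6\mathcal E(\xi).$$
*The constants may depend on the ball. In particular, $Ee^{b|S|}\lesssim1$ for each fixed $b$.*

*Proof.* Subtracting $\sum_kp_ka_i(k)$ from $a_i(j)$ does not change $S$, so assume that this average is zero. As in Erdős & Rényi (1959), regard the design as independent assignment with probabilities $p_j$, conditioned on the group sizes. Fourier inversion gives $Ee^{{\rm i}\zeta\cdot S}=I(\zeta)/I(0)$, where
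$$I(\zeta)=\int\Pi(\zeta,\theta)\,d\theta,\qquad\Pi(\zeta,\theta)=\prod_i\sum_jp_j\exp\Big[{\rm i}\zeta\cdot a_i(j)+{\rm i}N^{-1/2}\Big(\theta_j-\sum_kp_k\theta_k\Big)\Big].$$
Here $\theta_J=0$, and the other $\theta_j$ range over $[-\pi N^{1/2},\pi N^{1/2}]$.

The $a_i(j)$ are bounded. Tilting by $e^{-\eta\cdot a_i(j)}$ therefore keeps all probabilities above $c$, and the product of the normalizing constants is $\lesssim1$. Thus $|\Pi|\lesssim e^{-cB}$, where
$$B=\sum_{i,j,k}\sin^2\{(\psi_{ij}-\psi_{ik})/2\},\qquad\psi_{ij}=\xi\cdot a_i(j)+N^{-1/2}\theta_j.$$
Suppose that $|\theta|\le c'N^{1/2}$ for a small $c'$. Use $\sin^2(x/2)\ge x^2/4-x^4/48$. The quadratic cross terms vanish because $\sum_ia_i(j)=0$, so $B\ge c(\xi\cdot\Sigma\xi+|\theta|^2)-CL|\xi|^4$. For larger $\theta$, use $\sin^2\{(x+y)/2\}\ge\sin^2(x/2)/2-y^2/4$ to get $B\ge c|\theta|^2-C|\xi|^2$. The last term is absorbed when the constant in $|\xi|\le cL^{-1/2}\le cN^{1/2}$ is small. In both cases
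$$|\Pi(\zeta,\theta)|\lesssim\mathcal E(\xi)e^{-c|\theta|^2}.\tag{S2}$$

Under independent assignment, $S$ has covariance $(1-1/N)\Sigma$ and is uncorrelated with the group sizes. Let $\Sigma_1$ be the covariance of the first $J-1$ normalized group sizes, which is well conditioned. For $\omega=(\zeta,\theta)$ with $|\omega|\le L^{-1/6}$, expanding the logarithm of each factor gives
$$\Pi=e^{-(\zeta\cdot\Sigma\zeta+\theta\cdot\Sigma_1\theta)/2}\{1+P_3(\omega)\}+O\{L(1+|\omega|)^6\mathcal E(\xi)e^{-c|\theta|^2}\}.$$
Here $P_3$ is a homogeneous cubic whose coefficients are $O(L^{1/2})$ by the Cauchy–Schwarz inequality. For $|\omega|>L^{-1/6}$ the same formula follows from (S2).

Integrate over $\theta$. Terms odd in $\theta$ vanish, so $P_3$ leaves an odd polynomial in $\zeta$. Also $I(0)$ is the Gaussian integral times $1+O(L)$. This proves the expansion, and (S2) gives the first bound. ∎

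**Lemma S2.** *Let $U$ be a random vector in $\mathbb R^d$ with $Ee^{d|U|}\lesssim1$, and let $G$ be centred normal with bounded covariance. Put $R(\zeta)=E\cos(\zeta\cdot U)-E\cos(\zeta\cdot G)$. Suppose that $R(\zeta)\lesssim Lh(\xi)$ for $|\xi|\le b$ and $|\eta|\le d$, where $b\ge L^{-1/6}\ge1$ and $0\le h(\xi)\lesssim(1+|\xi|)^6$. Then*
$$Ee^{{\rm i}t|U|^2}-Ee^{{\rm i}t|G|^2}\lesssim\begin{cases}Lt,&0<t\le1,\\[2pt] Lt^{-d/2}\int h(\xi)e^{-|\xi|/(2t)}d\xi+t^{d/2}e^{-b/(4t)},&t\ge1.\end{cases}$$

*Proof.* For real $u$,
$$e^{{\rm i}tu^2}=e^{{\rm i}\pi/4}(4\pi t)^{-1/2}\int e^{{\rm i}\zeta u-{\rm i}\zeta^2/(4t)}d\zeta.$$
This is a Gaussian integral along $e^{-{\rm i}\pi/4}\mathbb R$. By Cauchy's theorem it also holds along $\zeta=\xi-{\rm i}\,{\rm sign}(\xi)\min(|\xi|,1)$. Apply it in each coordinate. The contour is symmetric about zero, so only the even parts of the characteristic functions contribute. The difference is therefore
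$$\lesssim t^{-d/2}\int|R(\zeta)|\exp\Big\{-\sum_k\min(\xi_k^2,|\xi_k|)/(2t)\Big\}d\xi.$$
Since $R\lesssim1$ on the contour, splitting at $|\xi|=b$ gives the bound for $t\ge1$.

The function $R$ is entire and even, and $R(0)=0$. Hence $R\lesssim L(|\xi|^2+|\xi|^6)$ on the whole contour, by Cauchy's estimates near zero and by $Lb^6\ge1$ beyond $b$. Substituting $\xi=t^{1/2}\xi'$ gives the bound for $t\le1$. ∎

For a lattice $\Lambda\subset\mathbb R^{2r}$, put $\vartheta(\Lambda)=\sum_{v\in\Lambda}e^{-|v|^2}$. Let $\mathfrak a(\Lambda)$ be the largest reciprocal covolume of a sublattice of any rank, with rank zero contributing one. A standard consequence of Minkowski's second theorem is $\vartheta(\Lambda)\asymp\mathfrak a(\Lambda)$. In particular, a well-conditioned linear map changes $\vartheta$ by at most a constant factor. For an $r\times r$ matrix $A$, define
$$\Theta_n(A)=n^{-r/2}\sum_{m,m'\in\mathbb Z^r}\exp(-|m|^2/n-n|Am-m'|^2).$$
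Multiplying the exponent by a fixed positive constant also changes $\Theta_n$ by at most a constant factor.

**Lemma S3.** *Let $\epsilon_1,\ldots,\epsilon_n,\epsilon'_1,\ldots,\epsilon'_n\in\{\pm1\}^r$ consist of nearly fair signs. Let*
$$P=P_1(\epsilon)+P_2(\epsilon')+\sum_{i,k}\epsilon_i\cdot A_{ik}\epsilon'_k$$
*be real. Let $y$ be a linear function of the signs as in the tilting device, and let $g$ be tame. Then*
$$E\{g(y)e^{{\rm i}P}\}\lesssim n^{-2}\sum_{i,k}\Theta_n(2A_{ik}/\pi)^{1/2}.$$

*Proof.* The Fourier transform of $g(y)/\prod_k\cosh y_k$ has $L^1$ norm $\lesssim1$. Linear phases can be included in $P_1$ and $P_2$. By Fourier inversion and tilting, it suffices to take $g=1$.

Let $\Delta_i$ be the difference between $\epsilon_i$ and an independent copy, and apply $\sin$ coordinatewise. A single sign satisfies $|Ee^{{\rm i}\epsilon x}|\le e^{-c\sin^2x}$. The Cauchy–Schwarz inequality in $\epsilon'$, followed by Hölder's inequality, gives
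$$|Ee^{{\rm i}P}|^2\le E\prod_ke^{-c|\sin(\sum_iA_{ik}^{\rm T}\Delta_i)|^2}\le\prod_k\Big\{Ee^{-cn|\sin(\sum_iA_{ik}^{\rm T}\Delta_i)|^2}\Big\}^{1/n}.$$
By Poisson summation,
$$e^{-cn\sin^2x}\le\sum_{l\in\mathbb Z}e^{-c'n(x-\pi l)^2}=(\pi c'n)^{-1/2}\sum_{m\in\mathbb Z}e^{-m^2/(c'n)}e^{2{\rm i}mx}.$$
Insert this in each coordinate and take the expectation over the $\Delta_i$. The $k$th expectation is then
$$\lesssim n^{-r/2}\sum_{m\in\mathbb Z^r}e^{-c|m|^2/n}\prod_ie^{-c|\sin(2A_{ik}m)|^2}\lesssim\prod_i\Theta_n(2A_{ik}/\pi)^{1/n},$$
by Hölder's inequality again. Take square roots and bound the geometric mean by the arithmetic mean. ∎

The next lemma uses the following theorem of Götze and Margulis, published in Buterus et al. (2022). Let ${\rm SL}_2(\mathbb R)$ act on $\mathbb R^r\times\mathbb R^r$ by scalar blocks, and let $\mathsf R_\theta$ be rotation through $\theta$. If $\beta r>2$, then for every $\mathsf H\in{\rm SL}_2(\mathbb R)$ and every lattice $\Lambda$ of covolume one,
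$$\int_0^{2\pi}\mathfrak a(\mathsf H\mathsf R_\theta\Lambda)^\beta d\theta\le C_{\beta,r}\|\mathsf H\|^{\beta r-2}\,\mathfrak a(\Lambda)^\beta.\tag{S3}$$
We use only $r=5$ and $\beta=1/2$, in the manner of Götze & Zaitsev (2014).

**Lemma S4.** *Let $A$ be a well-conditioned $r\times r$ matrix.*

*(i) For $\tau\ge0$, $\ \Theta_n(\tau A)\lesssim\{\tau+(1+n\tau)^{-1}\}^r$.*

*(ii) If $r=5$ and $0<\tau_0\le1$, then*
$$\int_{\tau_0}^{2\tau_0}\Theta_n(\tau A)^{1/2}\,\frac{d\tau}{\tau}\lesssim(n\tau_0)^{-5/2}+\frac{\tau_0^{1/2}}{n}.$$

*Proof.* Split the exponent of $\Theta_n(\tau A)$ into two equal halves. For fixed $m'$, the sum over $m$ of the first exponential is $\lesssim\{1+n^{1/2}/(1+n\tau)\}^r$. The second exponential is at most $\exp\{-c|m'|^2/(n\tau^2+1/n)\}$, whose sum over $m'$ is $\lesssim(1+n^{1/2}\tau)^r$. Since $n^{-1/2}\lesssim\tau+(1+n\tau)^{-1}$, this proves (i). Part (ii) follows when $\tau_0<n^{-1/2}$.

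Now let $\tau_0\ge n^{-1/2}$. Put
$$\mathsf D_b=\begin{pmatrix}b&0\\0&1/b\end{pmatrix},\qquad\mathsf U_\tau=\begin{pmatrix}1&\tau\\0&1\end{pmatrix},\qquad\Lambda_0=A^{-1}\mathbb Z^5\times\mathbb Z^5.$$
Then $\Theta_n(\tau A)\asymp n^{-5/2}\vartheta(\mathsf D_{\sqrt n}\mathsf U_\tau\Lambda_0)$. The covolume of $\Lambda_0$ is $\asymp1$, so (S3) applies after rescaling.

Cover $[\tau_0,2\tau_0]$ by $\lceil1/\tau_0\rceil$ intervals $[\tau_1,\tau_1+\tau_0^2]$ with $\tau_1\in[\tau_0,2\tau_0]$. On such an interval write $\tau=\tau_1+\tau_0^2\sigma$. Then
$$\mathsf D_{\sqrt n}\mathsf U_\tau\Lambda_0=\mathsf D_b\mathsf U_\sigma\Lambda_1,\qquad b=n^{1/2}\tau_0\ge1,\qquad\Lambda_1=\mathsf D_{1/\tau_0}\mathsf U_{\tau_1}\Lambda_0.$$
A nonzero vector of $\Lambda_1$ has the form $\{(\tau_1m-A^{-1}m')/\tau_0,\ \tau_0m\}$. If its second component is shorter than a small constant, its first has length at least $c$, whether or not $m'=0$. Hence $\mathfrak a(\Lambda_1)\lesssim1$.

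For $0\le\sigma\le1$, the matrix $\mathsf U_\sigma$ is a well-conditioned lower triangular matrix times a rotation through $-\arctan\sigma$. Conjugation by $\mathsf D_b$ multiplies the lower left entry by $b^{-2}$, and so preserves conditioning. Thus (S3) gives $\int_0^1\vartheta(\mathsf D_b\mathsf U_\sigma\Lambda_1)^{1/2}d\sigma\lesssim b^{1/2}$. The average of $\Theta_n^{1/2}$ over each interval is therefore $\lesssim n^{-5/4}b^{1/2}=\tau_0^{1/2}/n$. ∎

## S2. Proofs for the F statistic

*Proof of Theorem 1.* Standardize the outcomes $y_i$ so that $\sum y_i=0$ and $\sum y_i^2=N$. Put $L=\kappa/N\ge1/N$. We may assume that $L$ is below a small constant.

The vector $U$ with coordinates $N_j^{1/2}\bar Y^{\rm obs}_\cdot(j)/s_{\rm obs}$ lies in a $d$-dimensional hyperplane. It has identity covariance there, and $|U|^2=H$. Let $\phi$ and $\phi_0$ be the characteristic functions of $H$ and $\chi^2_d$.

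By Lemma S1, Lemma S2 applies with $b=cL^{-1/2}$ and $h(\xi)=e^{-c|\xi|^2}$, because the odd polynomial cancels. Hence
$$\int_0^{L^{-2/5}}|\phi(t)-\phi_0(t)|\,dt/t\lesssim L.$$
Also $|\phi_0(t)|\lesssim t^{-5/2}$. By (S1), the result for $H$ will follow from
$$\int_{L^{-2/5}}^{1/L}|\phi(t)|\,dt/t\lesssim L.\tag{S4}$$

The difference $a$ between the outcomes of a random pair of distinct units has $Ea^2\ge2$ and $Ea^4\le16\kappa$. Thus $E\{a^21(a^2\le16\kappa)\}\ge1$. By averaging, there are at most $N/(4K)$ disjoint pairs, each with $a^2\le16\kappa$, whose values of $a^2$ sum to at least $\lfloor N/(4K)\rfloor$. Form from them at least $c/L$ batches, each with $\kappa\le\sum a^2\le17\kappa$. Divide the batches as evenly as possible into five classes, and label the pairs in class $l$ with treatments $l$ and $6$.

For a batch of class $l$, let $B$ be the sum over its active pairs of the outcome assigned to $l$ minus the outcome assigned to $6$. Given the earlier batches, the sum $V$ of $a^2$ over its active pairs has mean at least $c\kappa$ and is at most $17\kappa$. So $V\ge c'\kappa$ with probability at least $c'$. Given which pairs are active, the Paley–Zygmund and Markov inequalities give ${\rm pr}(V/2\le B^2\le24V)\ge1/24$. Thus, except with probability $O(e^{-c/L})$, every class contains $2n$ batches with $B^2\asymp\kappa$, where $n=\lfloor c/L\rfloor$.

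Exchanging treatments in all active pairs of a batch reverses $B$ and preserves the design. Condition on the assignment up to these reversals for the chosen $10n$ batches. Then $U$ is a constant plus a sum of independent fair signs, and the coefficient of a batch in class $l$ is
$$\frac{|B|f_l}{2s_{\rm obs}N^{1/2}},\qquad f_l=p_l^{-1/2}e_l-p_6^{-1/2}e_6.$$
Here the $e_j$ are the coordinate vectors. The Gram matrix of $f_1,\ldots,f_5$ is well conditioned.

Arrange the signs into $2n$ vectors, each containing one sign from each class. Lemma S3 applies to $P=t|U|^2$, and every $A_{ik}$ is $tL$ times a well-conditioned matrix that does not depend on $t$. Lemma S4(ii) gives
$$\int_T^{2T}|\phi(t)|\,dt/t\lesssim T^{-5/2}+L(TL)^{1/2}+e^{-c/L}\qquad(T\le1/L).$$
Summing over dyadic $T$ proves (S4).

Finally, $F$ is an increasing function of $H$. The same function maps the law of $(N-1)\,{\rm Beta}\{d/2,(N-J)/2\}$ to $F_{d,N-J}$. This scaled beta law is that of the squared length of $d$ coordinates of a uniform point on a sphere, and it is within $C/N$ of $\chi^2_d$ in total variation (Diaconis & Freedman, 1987). ∎

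*Proof of Theorem 2.* An atom of mass $q$ forces $\delta_N\ge q/2$.

(i) Suppose that there are $M\le N/2$ ones, of which $m_j$ fall in group $j$. Then $\kappa\le2N/M$, $Ns^2_{\rm obs}\le M$ and
$$H=\Big(J\sum_jm_j^2-M^2\Big)\Big/(Ns^2_{\rm obs}).$$
Distinct values of $H$ therefore differ by at least $J/M$. Since $EH=d$, the interval $[0,2d]$ has probability at least $1/2$, and it contains at most $3M$ values. Hence $\delta_N\ge1/(12M)\ge\kappa/(24N)$.

(ii) Write $N=2Jn$ and $m_j=n+x_j$. The vector $x$ lies in the lattice $\mathcal A=\{x\in\mathbb Z^J:\sum x_j=0\}$, and $H$ is a multiple of $|x|^2$. By Stirling's formula, each $x$ with $|x|^2=n$ has probability
$$\prod_j\binom{2n}{n+x_j}\Big/\binom{2Jn}{Jn}\ge cn^{-d/2}.$$
Let $\mathcal R(n)$ be the number of such $x$. It suffices to show that $\mathcal R(n)/n^{d/2-1}$ is unbounded. For $d=1$, take $n=2k^2$.

Let $2\le d\le4$, and let $p\equiv1\pmod{8J}$ be prime. The Gram determinant of $\mathcal A$ is $J$, and both $J$ and $-1$ are squares modulo $p$. So, modulo $p$, the form $|x|^2$ is equivalent to $x_1x_2$, $x_1x_2+x_3^2$ or $x_1x_2+x_3x_4$. These take the values $0$, $1$ and $0$ at $2p-1$, $p^2+p$ and $p^3+p^2-p$ points, respectively. Each count is at least $p^{d-1}\{1+1/(2p)\}$.

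The reciprocals of these primes have a divergent sum, by Dirichlet's theorem. By the Chinese remainder theorem, for every $B$ there are $a$ and $q$ such that $|x|^2\equiv a\pmod q$ on a fraction at least $B/q$ of $\mathcal A/q\mathcal A$. Counting points in a large ball gives
$$\sum_{n\le R,\ n\equiv a\ ({\rm mod}\ q)}\mathcal R(n)\ge cBR^{d/2}/q$$
for all large $R$. If $\mathcal R(n)\le C'n^{d/2-1}$ for all $n\ge1$, the left side would be at most $2C'R^{d/2}/q$ for large $R$. This is impossible when $B$ is large. ∎

*Proof of Corollaries 1 and 2.* For Corollary 1, apply Theorem 1 to the observed outcomes and take a left limit at the observed value of $F$.

For Corollary 2, take the population variance to be one and condition on the unordered sample. The sample second central moment is below $1/2$ with probability $O(\kappa_0/N)$, by Chebyshev's inequality. Off this event, $\kappa$ is at most four times the sample fourth central moment, whose mean is at most $16\kappa_0$. Average the bound of Theorem 1. ∎

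## S3. Proofs for the studentized statistic

*Proof of Theorem 3.* We may assume that $N$ is large and that all $\bar Y_\cdot(j)=0$.

**Step 1: reduction to a smooth function.** Put $\sigma_j^2=N^{-1}\sum_iY_i(j)^2$, and define $x=(z,v)\in\mathbb R^{2J}$ by
$$z_j=N^{1/2}\bar Y^{\rm obs}_\cdot(j),\qquad v_j=N^{1/2}\Big\{N_j^{-1}\sum_{i:W_i=j}Y_i(j)^2-\sigma_j^2\Big\}.$$
By Condition 2, Lemma S1 applies to $x$ with $L=1/N$. We have
$$X^2=\min_\mu\sum_j\hat w_j(z_j-\mu)^2,\qquad\hat w_j=\frac{(N_j-1)/N}{\sigma_j^2+N^{-1/2}v_j-N^{-1}z_j^2}.$$
Regard $\hat w_j$ as a function of $N^{-1/2}x$. Modify it outside a small ball so that it is smooth, lies between positive constants and has bounded derivatives. The resulting statistic is
$$f(x)=z\cdot M(N^{-1/2}x)z,\qquad M={\rm diag}(\hat w)-\hat w\hat w^{\rm T}\Big/\sum_j\hat w_j.$$
It equals $X^2$ unless $|x|>cN^{1/2}$, which has probability $O(1/N)$. We may therefore work with $\phi(t)=Ee^{{\rm i}tf(x)}$.

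Let $w_j$ be the value of $\hat w_j$ at zero. Put $k_j=-w_j/\sigma_j^2$ and $\ell(x)=\sum_jw_jz_j/\sum_jw_j$. Taylor's formula for $M$ gives
$$f(x)=\sum_j(w_j+N^{-1/2}k_jv_j)\{z_j-\ell(x)\}^2+N^{-1}R_0(x),$$
with $R_0$ tame. Since $\sum_jw_j\{z_j-\ell(x)\}=0$, it follows that for every real $\mu$,
$$f(x)=\sum_j(w_j+N^{-1/2}k_jv_j)(z_j-\mu)^2+N^{-1}R_1[x,N^{1/2}\{\ell(x)-\mu\}].\tag{S5}$$
Here $R_1$ is tame and does not depend on $\mu$.

**Step 2: low frequencies.** The kernel of $M$ consists of the constant vectors, and its other eigenvalues are $\asymp1$. Thus $M^{1/2}$ is smooth with bounded derivatives. Put $U=M(N^{-1/2}x)^{1/2}z$ and $U_0=M(0)^{1/2}z$, viewed as vectors in $\mathbb R^d$. Let $G$ be centred normal with the covariance $\Sigma_0$ of $U_0$, and let $\phi_0$ be the characteristic function of $|G|^2$.

The vector $\{p_j^{1/2}z_j/S_\cdot(j)\}$ has covariance $\Omega$, and $w_j=\{1+O(1/N)\}p_j/S^2_\cdot(j)$. Hence $|G|^2$ and $Z$ can be coupled so that their ratio is uniformly $1+O(1/N)$. As $Z$ is a scale mixture of $\chi^2_d$, their Kolmogorov distance is $O(1/N)$. By (1), at least $d-1\ge14$ eigenvalues of $\Sigma_0$ exceed $1/3$. So $|G|^2$ has a bounded density, and $|\phi_0(t)|\lesssim t^{-7}$.

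Let $|\xi|\le N^{1/4}$ and $|\eta|\le d$. Expand $\exp\{{\rm i}\zeta\cdot M(hx)^{1/2}z\}$ in $h$ at zero, and put $h=N^{-1/2}$. Since $x$ has bounded exponential moments,
$$Ee^{{\rm i}\zeta\cdot U}=\sum_{k<4(d+1)}N^{-k/2}E\{q_k(\zeta,x)e^{{\rm i}\zeta\cdot U_0}\}+O(N^{-d-1}).$$
Each $q_k$ is a polynomial with bounded coefficients and degree at most $k$ in $\zeta$. Also $q_0=1$, and $q_1$ is homogeneous of degree one in $\zeta$ and of degree two in $x$.

The expectations are combinations of derivatives of the characteristic function of $x$. Bound them by Lemma S1 and Cauchy's estimates on unit polydiscs, and put $h_0(\xi)=(1+|\xi|)^6e^{-c\xi\cdot\Sigma_0\xi}$. Up to errors $O\{h_0(\xi)/N\}$:

- the term $k=0$ is $e^{-\zeta\cdot\Sigma_0\zeta/2}$ plus an odd function of $\zeta$;
- the term $k=1$ equals its counterpart for centred normal $x$, which is odd in $\zeta$;
- the terms $k\ge2$ vanish.

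Lemma S2 therefore applies with $b=N^{1/4}$ and $h=h_0+N^{-d}$. The function $h_0$ has Gaussian decay in all but at most one direction. For $1\le t\le N^{1/5}$, the integral in Lemma S2 is thus $\lesssim t^7$. Since $d\ge15$,
$$\int_0^{N^{1/5}}|\phi(t)-\phi_0(t)|\,dt/t\lesssim1/N.$$
By (S1), it remains to prove
$$\int_{N^{1/5}}^N|\phi(t)|\,dt/t\lesssim1/N.\tag{S6}$$

**Step 3: choice of pairs.** For an ordered pair $(i,i')$ of units, write
$$a_j=Y_i(j)-Y_{i'}(j),\qquad b_j=Y_i(j)^2-Y_{i'}(j)^2.$$
An active pair labelled $(j,k)$ contributes a constant plus $N^{-1/2}\epsilon u$ to $x$, where $\epsilon$ is its orientation. The vector $u$ equals $(a_j,b_j)/(2p_j)$ in the coordinates $(z_j,v_j)$, equals $-(a_k,b_k)/(2p_k)$ in $(z_k,v_k)$, and is zero elsewhere. In particular,
$$\ell(u)=g_i(j,k)-g_{i'}(j,k),\qquad g_i(j,k)=\frac{w_jY_i(j)/p_j-w_kY_i(k)/p_k}{2\sum_lw_l}.$$

By Condition 2, the positive and negative parts of $Y_i(j)$ both have mean at least $c$. So there is $c_0>0$ such that, for each $j$, at least $c_0N$ units have $Y_i(j)\ge c_0$ and at least $c_0N$ have $Y_i(j)\le-c_0$. Put $c_1=c_0/10$. All but $c_1N/2$ units satisfy $\max_j|Y_i(j)|\le C$, and we use only these *bounded* units.

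Let $D_{jk}$ be the standard deviation of $g_i(j,k)$ over the bounded units. Choose the two treatments with the largest $D_{jk}$ and relabel them $13,14$. Among the others, choose the two with the largest $D_{jk}$ and relabel them $15,16$. Put
$$D=D_{15,16},\qquad\nu=1+N^{1/2}D\lesssim N^{1/2}.$$
For $j,k\le12$ we have $D_{jk}\le D$. By Chebyshev's inequality, after removing at most $c_1N/2$ more units, $\ell(u)\lesssim D$ for all remaining pairs with labels $j,k\le12$. Call the remaining units *regular*.

Let $\gamma_j$ be the difference between the $\lfloor c_1N\rfloor$th largest and the $\lfloor c_1N\rfloor$th smallest values of $Y_i(j)^2$ among regular units. Relabel so that $\gamma_1\le\cdots\le\gamma_{12}\lesssim1$. For distinct $j,k\le12$, there is a collection of at least $cN$ disjoint regular pairs of each of the following kinds:

- (A) $a_j\ge c_0$, $|b_j|\le\gamma_j$ and $|b_k|\le\gamma_k$;
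- (B) $a_j\ge c_0$, and either all $b_j\ge\gamma_j/2$ or all $b_j\le-\gamma_j/2$.

For (A), discard the units whose squares lie outside the ranges defining $\gamma_j$ and $\gamma_k$. At least $c_0N/2$ units with $Y_i(j)\ge c_0$ remain, and at least as many with $Y_i(j)\le-c_0$. Pair these.

For (B), call the $\lfloor c_1N\rfloor$ regular units with the largest squares *high*, and those with the smallest squares *low*. High units have $|Y_i(j)|\ge c_0$. By symmetry, assume that at least half of them are positive. If at least half of the low units are negative, pair these with positive high units. Otherwise, compare the squares of the regular units having $Y_i(j)\le-c_0$ with the midpoint of the range defining $\gamma_j$. If at least half lie below it, pair them with positive high units. If not, pair those at or above it with nonnegative low units. In each case put the nonnegative unit first.

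Fix $T\in[N^{1/5},N]$, and consider $t\in[T,2T]$. Put
$$r=\begin{cases}10,&T\le N^{1/2},\\5,&T>N^{1/2},\end{cases}\qquad\gamma=\gamma_{r+2},\qquad\Gamma=1+\gamma TN^{-1/2}.$$
We use four groups of pairs, which involve disjoint sets of treatments.

- Group A has families of kind (A), labelled $(j,r+1)$ and $(j,r+2)$ for $j\le r$.
- Group B is present only when $r=5$. It has families labelled $(j,11)$ and $(j,12)$ for $j=8,9,10$. For each $j$, both families come from one collection of kind (B), so $|b_j|\ge\gamma/2$.
- Groups 1 and 2 each have one family, labelled $(13,14)$ and $(15,16)$, respectively.

Choose groups 1 and 2 first, with a small constant $c_2$. If $ND^2$ is below a large constant, leave them empty. Otherwise, take two disjoint random matchings of $\lfloor c_2N\rfloor$ pairs of bounded units. In each, $\sum\ell(u)^2$ has mean at least $cND^2$. Its variance is at most a constant times its mean, since the terms are bounded and the expected product of two distinct terms is at most $1+C/N$ times the product of their means. By Chebyshev's inequality, some choice makes both sums at least $c\nu^2$. Delete pairs so that both sums are $\asymp\nu^2$.

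If $c_2$ is small enough, we can then choose $\lfloor c_2N\rfloor$ pairs greedily for every family in groups A and B, with all pairs disjoint and at most $N/(4K)$ in total.

Except with probability $O(e^{-cN})$, each family in groups A and B has at least $c_3N$ active pairs. Select $n=\lfloor c_3N\Gamma^{-2/3}\rfloor$ active pairs from each family in A, $\lfloor c_3N\rfloor$ from each family in B, and all active pairs in groups 1 and 2. Let $\mathcal G$ record the assignment except for the selected orientations. Then
$$x=x_0+y,\qquad y=N^{-1/2}\sum_e\epsilon_eu_e,\qquad\sum_e\ell(u_e)^2\lesssim\nu^2.$$
The vector $x_0=E(x\mid\mathcal G)$ has bounded moments of every order. We also exclude the event $|x_0|>cN^{1/2}$. The excluded events contribute $O(N^{-2})$ to $|\phi(t)|$.

For $b=1,2$, let $V_b$ be the sum of $\ell(u_e)^2$ over the active pairs of group $b$. The activity indicators dominate independent Bernoulli variables with mean $c$. Chebyshev's inequality gives ${\rm pr}(V_b<c\nu^2)\lesssim\nu^{-2}$, and therefore
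$$E\{\nu^2/(1+V_b)\}\lesssim1.\tag{S7}$$
This also holds when the groups are empty, because then $\nu\lesssim1$.

**Step 4: separation of the groups.** Put $s=\sum_e\epsilon_e\ell(u_e)$ and $\mu_m=\ell(x_0)+N^{-1/2}m$. Take a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\chi(s-m)=1$. Applying (S5) with $\mu=\mu_m$ gives
$$e^{{\rm i}tf(x)}=\cosh(s/\nu)\prod_k\cosh y_k\ \sum_mG_m(y,s-m)\,e^{{\rm i}tf_m(x)},$$
where
$$f_m(x)=\sum_j(w_j+N^{-1/2}k_jv_j)(z_j-\mu_m)^2,\qquad G_m(y,\sigma)=\frac{\chi(\sigma)\exp\{{\rm i}tR_1(x_0+y,\sigma)/N\}}{\cosh\{(m+\sigma)/\nu\}\prod_k\cosh y_k}.$$
Since $t\le2N$ and $R_1$ is tame, the Fourier transform of $G_m$ at $(\xi,\omega)$ is
$$\lesssim(1+|x_0|)^Ce^{-|m|/\nu}(1+|\xi|)^{-2J-1}(1+\omega^2)^{-1}.$$

Apply Fourier inversion, and absorb the hyperbolic cosines by tilting. The remaining phase $tf_m(x)+\xi\cdot y+\omega s$ is a sum of separate functions of the signs in the four groups. Up to a factor of modulus one, its characteristic function is a product $\Phi_A\Phi_B\Phi_1\Phi_2$, with $\Phi_B=1$ when group B is absent.

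Let $s_b$ be the contribution of group $b$ to $s$, and let $\tilde s_b$ be an independent copy under the tilted law. Expanding the square gives
$$\int\frac{|\Phi_b|^2}{1+\omega^2}\,d\omega\le\pi Ee^{-|s_b-\tilde s_b|}\lesssim(1+V_b)^{-1/2}\qquad(b=1,2).$$
The last bound follows from the Berry–Esseen theorem, since $s_b$ has bounded independent summands and variance $\asymp V_b$.

Let $\bar\Phi_{A,m}(t)$ and $\bar\Phi_{B,m}(t)$ be the suprema of $|\Phi_A|$ and $|\Phi_B|$ over $\xi$, $\omega$ and the tilts. By the Cauchy–Schwarz inequality in $\omega$,
$$E(e^{{\rm i}tf(x)}\mid\mathcal G)\lesssim\mathcal W\ \frac1\nu\sum_me^{-|m|/\nu}\,\bar\Phi_{A,m}(t)\,\bar\Phi_{B,m}(t),\qquad\mathcal W=\frac{\nu(1+|x_0|)^C}{\{(1+V_1)(1+V_2)\}^{1/4}}.\tag{S8}$$
By (S7) and Hölder's inequality, $E\mathcal W\lesssim1$. Terms with $|m|>cN$ contribute $O(\mathcal We^{-c\sqrt N})$, so we may assume that $|x_0|+|\mu_m|\le c'N^{1/2}$ for a small $c'$.

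**Step 5: the quadratic factor.** The coordinates of $y$ belonging to group A can be written as $(n/N)^{1/2}(\tilde z,\gamma\tilde v)$. Here $(\tilde z,\tilde v)$ is linear in the signs, with coefficients $O(n^{-1/2})$, and we take $\tilde v=0$ if $\gamma=0$. The part of $tf_m$ that is cubic in these coordinates is
$$t\gamma N^{-1/2}(n/N)^{3/2}\sum_{j\le r+2}k_j\tilde v_j\tilde z_j^2.$$
Its coefficients are bounded, by the choice of $n$, so its complex exponential is tame. The rest of the phase has degree at most two in the signs.

Apply Lemma S3, with the families $(j,r+1)$ supplying $\epsilon$ and the families $(j,r+2)$ supplying $\epsilon'$. Two pairs from opposite sides share a treatment only if they have the same $j$. The matrices $A_{ik}$ are therefore diagonal, with entries
$$\frac tN\Big[\frac{w_ja_ja_j'}{2p_j^2}+O\{N^{-1/2}(|x_0|+|\mu_m|)\}\Big].$$
The bracket is $\asymp1$ and does not depend on $t$, $\xi$ or $\omega$. When $r=10$ we have $\Gamma\asymp1$ and $n\asymp N$. Lemma S4 now gives
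$$\int_T^{2T}\bar\Phi_{A,m}(t)\,\frac{dt}{t}\lesssim\begin{cases}T^{-5},&T\le N^{1/2},\\ \Gamma^{5/3}T^{-5/2}+\Gamma^{2/3}N^{-1}(T/N)^{1/2},&T>N^{1/2}.\end{cases}\tag{S9}$$

**Step 6: the cubic factor.** Let $T>N^{1/2}$. We show that
$$\bar\Phi_{B,m}(t)\lesssim\Gamma^{-3/4}.\tag{S10}$$
We may assume that $\Gamma\ge2$. Write $|\Phi_B|^2$ using two independent copies of the signs, and condition on the set of positions at which the copies agree. Except with probability $O(e^{-cN})$, each family has at least $n'=\lfloor cN\rfloor$ agreements and at least $n'$ disagreements. The common signs at the agreements are nearly fair. At the disagreements, the signs of the first copy are independent and fair.

Given the signs at the disagreements, the difference of the two cubic phases has degree at most two in the common signs. Condition on all but $n'$ common signs in each family. Apply Lemma S3 in dimension three, with the families $(j,11)$ and $(j,12)$ on opposite sides. The matrices are again diagonal. For two pairs with values $(a,b)$ and $(a',b')$ under treatment $j$, the entry is
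$$A_j=\frac{tk_j}{2p_j^3N^2}\sum_e\epsilon_e\,(ba'a_e+ab'a_e+aa'b_e).$$
The sum runs over the disagreeing pairs involving treatment $j$, and $(a_e,b_e)$ are their values under $j$. Thus $A_8,A_9,A_{10}$ are independent.

By (B), the three products in parentheses have the same sign. The coefficient of each $\epsilon_e$ in $A_j$ therefore has modulus between $c\gamma t/N^2$ and $C/N$. In particular, $EA_j^2\lesssim1/N$.

The Erdős–Littlewood–Offord inequality states that a sum of $n'$ independent fair signs, with coefficients of modulus at least $a_0$, lies in an interval of length $l$ with probability $\lesssim(1+l/a_0)/\sqrt{n'}$. Since $\Gamma\lesssim N^{1/2}$, it gives ${\rm pr}(n'|A_j|\le u)\lesssim(1+u)/\Gamma$ for $u\ge0$. By Lemma S4(i) in dimension one,
$$E\,\Theta_{n'}(2A_j/\pi)^{1/2}\lesssim E|A_j|^{1/2}+E(1+n'|A_j|)^{-1/2}\lesssim N^{-1/4}+\Gamma^{-1/2}\lesssim\Gamma^{-1/2}.$$
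For a diagonal matrix, $\Theta_{n'}$ is the product of its one-dimensional versions. Independence gives $|\Phi_B|^2\lesssim\Gamma^{-3/2}$, uniformly in $m$, $\xi$, $\omega$ and the tilt. This proves (S10).

**Step 7: conclusion.** Combine (S8)–(S10) and average over $\mathcal G$. For $T\le N^{1/2}$,
$$\int_T^{2T}|\phi(t)|\,dt/t\lesssim T^{-5}+N^{-2}.$$
For $T>N^{1/2}$ we have $1\le\Gamma\lesssim TN^{-1/2}$, and so
$$\int_T^{2T}|\phi(t)|\,dt/t\lesssim(TN^{-1/2})^{11/12}T^{-5/2}+N^{-1}(T/N)^{1/2}+N^{-2}.$$
The sum over dyadic $T$ from $N^{1/5}$ to $N$ is $O(1/N)$. This proves (S6) and the theorem. ∎

*Proof of Corollary 3.* The bound for $p_\chi$ follows from Theorem 3 and (1).

After the common mean is subtracted, $N^{-1}\sum_i(Y_i^{\rm obs})^8\le JK$ for every assignment. The observed eighth central moment is thus at most $2^8JK$. In the notation of Step 1, $s^2_{\rm obs}\ge c$ whenever $|x|\le c'N^{1/2}$, and this event has probability $1-O(1/N)$.

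On this event, apply Theorem 3, with a larger value of $K$, to the population whose potential outcomes all equal the observed ones. For that population $Z\sim\chi^2_{J-1}$, so $|p_R-p_\chi|\le C/N$. Consequently,
$${\rm pr}(p_R\le\alpha)\le{\rm pr}(p_\chi\le\alpha+C/N)+C/N\le\alpha+C'/N.\qquad∎$$
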